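# A short proof of Adler's formula for the expected number of optimal bases of a parametric linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a linear program in general position, with $d$ variables and $n=m+d$ inequalities, whose objective and right hand side depend affinely on one parameter. Choose the direction of each inequality by an independent fair coin. Adler computed the expected number of bases that are optimal for some value of the parameter, given that there is at least one. We derive his formula from one elementary observation, that a non-degenerate basis is optimal for exactly one choice of directions. Only textbook linear programming is assumed. The formula, and the resulting bound $\min(m+1,d+1)$, need a condition that is implicit in the original proof: no basis is primal and dual degenerate at the same parameter value. Our argument also gives the exact expectation when this condition fails.

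## Introduction

A parametric linear program can have exponentially many optimal bases (Murty [11]), but on average it has very few. Consider

$$\max\ (c+\theta c')^Tx\quad\text{s.t.}\quad Ax\le b+\theta b',\quad x\ge 0\qquad(A\in R^{m\times d}),$$

and reverse each of the $n=m+d$ inequalities independently with probability $1/2$. Let $S$ be the set of bases that are optimal for some real $\theta$. The main theorem of Adler [1, Theorem 3.2] says that, under the non-degeneracy conditions given in section 1,

$$E\bigl(|S|\ \big|\ S\neq\emptyset\bigr)=\frac{(n+1)(d+1)(m+1)}{(n+2)(n+1)-(d+1)(m+1)}. \tag{0.1}$$

Haimovich [10] independently obtained bounds of the same order (see the accounts in Schrijver [12, §11.5] and Dadush and Huiberts [8, §1.1]). Quadratic average-case bounds for complete algorithms followed in Todd [13], Adler and Megiddo [5], and Adler, Karp and Shamir [4].

The difficulty in (0.1) is to count the choices of directions for which $S\ne\emptyset$. Adler does this with two theorems quoted from Adler and Berenguer [2,3]:

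(i) a formula for the number of feasible systems, which rests on Buck's count [7] of the cells of a hyperplane arrangement;

(ii) a strengthened duality theorem for matrices in general position.

He applies (i) in dimensions $d+1$ and $m+1$, and uses (ii) to combine the results by inclusion and exclusion. All but three binomial coefficients then cancel.

Our proof needs neither theorem and has no cancellation. We ask what happens to a solvable program as $\theta$ decreases. Either the primal becomes infeasible, or the dual does, or the program stays solvable forever. Each outcome is the event that one ordinary linear program has an optimal solution, and the three binomial coefficients are the numbers of bases of these three programs.

The tool for this, Lemma 2.1, is known, and we include its short proof. Its count is due to Adler and Berenguer (see [1, Theorem 6.1(iii)]). The bijection behind it is standard and is stated, for example, by Braden, Licata, Proudfoot and Webster [6, §2.6]. The plan of computing (0.1) as a ratio is Adler's, as is Lemma 3.1 apart from its correction term. Our contribution is the proof of Lemma 3.2, together with that correction term. We have not seen Haimovich's manuscript and know it only from its abstract and from later accounts.

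Section 1 describes the model and section 2 gives the counting lemma. Section 3 proves the theorem. Section 4 treats programs in which only the objective or only the right hand side varies. Section 5 shows, among other remarks, that the correction term cannot be dropped.

### Notation

Throughout, $m,d\ge1$ and $n=m+d$. For $\sigma\in\{\pm1\}^n$ and $z\in R^n$, we write $z\ge_\sigma0$ if $\sigma_iz_i\ge0$ for all $i$. A linear program is *solvable* if it has an optimal solution. Proofs end with ⊠.

## 1. The Random Model

Fix $A\in R^{m\times d}$, $b,b'\in R^m$ and $c,c'\in R^d$ satisfying the general position ("fullness") hypothesis of [1]:

**(F)** Any $m$ columns of $(A,I,b,b')$ are linearly independent, and so are any $d$ columns of $(A^T,I,c,c')$.

Thus, when a column of either matrix is expressed in a basis of other columns, none of its coordinates is zero.

Choose $\sigma\in\{\pm1\}^n$ uniformly. As in [1], each choice is called an *occurrence*. It determines the dual pair

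$$\begin{aligned}
P(\theta):&\quad\max\ (c+\theta c')^Tx&&\text{s.t.}\quad (A,I)\,z=b+\theta b',&&z=(x,u)\ge_\sigma0,\\
D(\theta):&\quad\min\ (b+\theta b')^Ty&&\text{s.t.}\quad (-I,A^T)\,w=c+\theta c',&&w=(v,y)\ge_\sigma0.
\end{aligned}$$

Substituting $\sigma_iz_i$ for $z_i$ and $\sigma_iw_i$ for $w_i$ gives the equivalent description in [1], where the signs of the rows and columns of the data are flipped.

By (F), $P(\theta)$ has $\binom nm$ bases. A *tie* of a basis $B$ is a value of $\theta$ at which one of its basic variables and one of its reduced costs both vanish. Let $\tau_B$ be the number of ties of $B$, and let $\tau$ be the average of $\tau_B$ over all bases. These numbers do not depend on $\sigma$.

The proof of Lemma 3.1 in [1] takes a certain $n\times2$ matrix to be full, which amounts to assuming that there are no ties. This holds almost surely for data with a joint density, but it does not follow from (F). We assume only (F).

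## 2. Preliminary Results

Consider any linear program whose constraints are $z\ge_\sigma0$ and a system of independent equations. The equations may also involve one free variable, which is then kept in every basis. Given a basis $B$, eliminate the basic variables and write the objective, as a function to be maximized, in the form

$$\text{constant}-\sum_{i\notin B}t_iz_i. \tag{2.1}$$

For $i\in B$, let $t_i$ be the value of $z_i$ in the basic solution. We call the vector $t\in R^n$ of reduced costs and basic values the *border* of $B$. It does not depend on $\sigma$. The basis is *optimal*, that is, primal and dual feasible, when $t\ge_\sigma0$. For $P(\theta)$, the reduced costs are the basic values of $D(\theta)$ in the complementary basis.

We use only the following textbook facts (Dantzig [9], Schrijver [12]):

- A program is solvable if and only if it has an optimal basis.
- A program is solvable if and only if both it and its dual are feasible.
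- A feasible program that is not solvable is unbounded.

**Lemma 2.1**

Suppose that no border has a zero entry. Then the number of solvable occurrences equals the number of bases, and each solvable occurrence has a unique optimal solution.

**Proof:**

A basis $B$ is optimal for exactly one occurrence, $\sigma=\operatorname{sign}t$, and every solvable occurrence arises in this way. For this $\sigma$, each term $t_iz_i$ in (2.1) is non-negative on the feasible set and vanishes only if $z_i=0$. So the basic solution is the only optimal solution. It has $z_i\ne0$ exactly for $i\in B$, so $\sigma$ determines $B$. ⊠

## 3. Parametric Objective and Right Hand Side

We first count the occurrences in which a given basis belongs to $S$, and then those in which $S$ is not empty.

**Lemma 3.1**

Under (F), a basis $B$ belongs to $S$ in exactly $n+1+\tau_B$ occurrences.

**Proof:**

The border entries $t_i(\theta)$ of $B$ are affine in $\theta$. For $i\in B$, the slopes are the coordinates of $b'$ in the basis $B$, so they are non-zero. No two of these entries vanish together, since $b+\theta b'$ would then be a combination of $m-2$ columns of $(A,I)$, contrary to (F). The same argument in $D(\theta)$ applies to the entries with $i\notin B$. Hence each $t_i$ has a single root $r_i$, and the roots are distinct except for $\tau_B$ disjoint pairs.

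Choosing $\sigma_i$ means choosing one of the conditions $\theta\ge r_i$ and $\theta\le r_i$. Let $L$ be the set of indices given the first condition. The conditions are consistent if and only if $r_i\le r_j$ for all $i\in L$ and $j\notin L$. There is one such $L$ of each size $k=0,\dots,n$, and a second one exactly when the $k$th and $(k+1)$st smallest roots coincide. ⊠

**Lemma 3.2**

Under (F), the number of occurrences with $S\ne\emptyset$ is

$$\binom n{m-1}+\binom n{d-1}+\binom nm .$$

**Proof:**

Treat $\theta$ as a free variable and consider the two programs

$$\begin{aligned}
P^*:&\quad\min\ \theta\quad\text{s.t.}\quad(A,I)\,z-\theta b'=b,&&z\ge_\sigma0,\\
D^*:&\quad\min\ \theta\quad\text{s.t.}\quad(-I,A^T)\,w-\theta c'=c,&&w\ge_\sigma0.
\end{aligned}$$

If $S\neq\emptyset$, both are feasible, so one of the three cases below holds. We show that each case implies $S\ne\emptyset$, that the cases are disjoint, and that they account for the three terms.

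*(a) $P^*$ is solvable.* A basis of $P^*$ consists of $\theta$ and any $m-1$ of the $z_i$. Its basic values are coordinates of $b$, and its reduced costs are, up to sign, the $\theta$-coordinates of the non-basic columns. All are non-zero by (F). By Lemma 2.1, this case has $\binom n{m-1}$ occurrences, each with a unique optimal solution $(z^*,\theta^*)$.

Uniqueness means that $z^*$ is the only feasible point of $P(\theta^*)$. So $P(\theta^*)$ is solvable, and $S\ne\emptyset$. Moreover, $P(\theta^*)$ remains solvable if its objective is replaced by $(c+\theta c')^Tx$ for any $\theta$. By duality, $D(\theta)$ is feasible for every $\theta$. Thus $D^*$ is unbounded, which excludes case (b).

*(b) $D^*$ is solvable.* Exchanging primal and dual in (a), we get $\binom n{d-1}$ occurrences, all with $S\ne\emptyset$.

*(c) $P^*$ and $D^*$ are both unbounded.* The values of $\theta$ for which $P(\theta)$ is feasible form an interval, by convexity, and likewise for $D(\theta)$. Fix $\theta_0$ below all finite endpoints of these intervals, over all $2^n$ occurrences, and below the roots $r_i$ of all bases. Then (c) holds if and only if $P(\theta_0)$ and $D(\theta_0)$ are both feasible, that is, if and only if $P(\theta_0)$ is solvable. No border of $P(\theta_0)$ has a zero entry, so Lemma 2.1 gives $\binom nm$ occurrences, all with $S\neq\emptyset$. ⊠

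**Theorem 3.1**

Under (F),

$$E\bigl(|S|\ \big|\ S\ne\emptyset\bigr)=\frac{n+1+\tau}{1+\dfrac m{d+1}+\dfrac d{m+1}}. \tag{3.1}$$

In particular, Adler's formula (0.1) holds if and only if there are no ties.

**Proof:**

By Lemma 3.1, the sum of $|S|$ over all occurrences is $\binom nm(n+1+\tau)$. Divide by the count in Lemma 3.2, using

$$\binom n{m-1}=\frac m{d+1}\binom nm,\qquad\binom n{d-1}=\frac d{m+1}\binom nm .$$

This gives (3.1). To compare it with (0.1), multiply numerator and denominator by $(d+1)(m+1)$ and note that

$$(d+1)(m+1)+m(m+1)+d(d+1)=(n+2)(n+1)-(d+1)(m+1).\qquad ⊠$$

The model in [1] also allows random data, independent of $\sigma$ and satisfying (F) almost surely. The count in Lemma 3.2 does not depend on the data, so (3.1) then holds with $\tau$ replaced by its expectation.

**Corollary 1** (Adler [1])

If (F) holds and there are no ties, then

$$\tfrac23\min(m+1,d+1)\le E\bigl(|S|\ \big|\ S\ne\emptyset\bigr)\le\min(m+1,d+1).$$

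The expectation tends to the upper bound as $n\to\infty$ with $m$ or $d$ fixed.

**Proof:**

Let $p=\min(m,d)$ and $q=\max(m,d)$. For $\tau=0$, (3.1) equals $(p+1)/(1+\varepsilon)$, where

$$0<\varepsilon=\frac{p(p+1)}{(q+1)(n+1)}\le\frac p{n+1}<\frac12.\qquad ⊠$$

## 4. Parametric Objective Alone or Right Hand Side Alone

The same argument gives Theorem 4.2 of [1].

**Theorem 4.1** (Adler [1])

Delete one of $b'$ and $c'$ from the programs and from (F), and assume the remaining hypothesis. Then

$$E\bigl(|S|\ \big|\ S\ne\emptyset\bigr)=\frac{(d+1)(m+1)}{n+1}.$$

**Proof:**

By duality we may suppose that $b'$ is deleted. In Lemma 3.1, the basic values are now non-zero constants, which fixes $m$ of the signs. The $d$ reduced costs have distinct roots, so each basis belongs to $S$ in $d+1$ occurrences. In Lemma 3.2, $P^*$ is now infeasible or unbounded, so case (a) is empty, while (b) and (c) are unchanged. The expectation is therefore $(d+1)\big/\bigl(1+\frac d{m+1}\bigr)$. ⊠

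## 5. Concluding Remarks

(a) Hypothesis (F) alone implies neither (0.1) nor the upper bound in Corollary 1. Take $m=3$, $d=1$ and

$$A=(1,1,1)^T,\qquad b=(1,3,4)^T,\qquad b'=(1,2,3)^T,\qquad c=c'=1.$$

Every minor of the $3\times3$ matrix $(A,b,b')$ is non-zero, so (F) holds. At $\theta=-1$ the objective vanishes, and the four constraints are tight at $x=0,0,1,1$ respectively. Each of the four bases therefore has a tie there, and $\tau=1$. By (3.1) the expectation is $24/11$, whereas (0.1) gives $20/11$ and $\min(m+1,d+1)=2$.

(b) The proof also shows how parametric paths begin. Under (F), and given $S\ne\emptyset$, decreasing $\theta$ leads to primal infeasibility, to dual infeasibility, or to neither, with probabilities in the ratio $\frac m{d+1}:\frac d{m+1}:1$. These are the three terms in the denominator of (3.1).

(c) As in [1], the vectors $b'$ and $c'$ take part in the sign flips. Theorem 3.1 is therefore a statement about parametric paths. It does not bound the Self-Dual Simplex method from a prescribed start, for which see [4,5,13].
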